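\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand{\u}{{\bf u}}
\newcommand{\x}{{\bf x}}
\newcommand{\f}{{\bf f}}
\newcommand{\F}{{\bf F}}
\renewcommand{\S}{{\bf S}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\bb}{{\bf b}}
\newcommand{\rr}{{\bf r}}
\newtheorem{theorem}{Theorem}

\title{A one-step proof that inexact fixed point schemes have exact limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Picard iterations in which each linear solve is stopped once the residual of the current iterate has been reduced by a factor $\tau_r<1$. A theorem of Birken says that the limit of such an iteration is the exact solution, whatever the value of $\tau_r$. We prove this by applying the triangle inequality once, to a single step. The proof uses no perturbation theorem, induction or convergence rate, and it avoids a gap in the original argument. Short proofs are also given for nested iterations and for Dirichlet-Neumann coupling. An example with GMRES shows that the existence of the limit cannot be dropped from the hypotheses, however small the positive tolerance.
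\end{abstract}

{\it Keywords: Inexact Picard iteration, Relative residual, Inner-outer iteration, Dirichlet-Neumann iteration, A posteriori error bound}

\section{Introduction}

Suppose that every step of a fixed point iteration requires a linear solve, and that we only ever gain one digit in that solve. Can the outer iteration come to rest at a wrong point? And if it cannot, what is the reason?

For Newton's method, the role of the inner tolerance has been understood since the work of Dembo, Eisenstat and Steihaug \cite{des}, with a global theory in \cite{ew}. There, the linear residual is measured against the nonlinear residual of the current iterate. Birken \cite{birken} studied the same criterion for the Picard and Dirichlet-Neumann iterations. His main result, \cite[Theorem 3]{birken}, states that for a contractive Picard map with bounded condition numbers, the limit of a convergent inexact iteration is the exact fixed point, regardless of the tolerance. Later work includes inner criteria that keep an inexact Banach-Picard iteration contractive \cite{hpsv}, and Anderson acceleration with errors proportional to the residual \cite{xue}. We know of no other proof of Birken's theorem than the original one. All our references to \cite{birken} are to the arXiv version; we have not compared it with the journal version.

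The original argument writes the scheme as $\x^{k+1}=\f(\x^k)+\epsilon_k$, goes back through all previous steps to bound $\epsilon_k$ by a multiple of $L^k$, where $L$ is the contraction constant, and then invokes a theorem on perturbed contractions from \cite{or}. The middle part uses $\x^k=\f(\x^{k-1})$, which holds only for exact solves, and the resulting bound is false in general. Keeping track of the missing term leads to a smallness condition on the tolerance, which is what the theorem is meant to avoid.

We instead read the termination criterion as a lower bound on the length of the step. To remove a fixed fraction of the residual, the inner solver has to move the iterate by an amount proportional to that residual. The iteration can therefore only come to rest at a solution. The device itself is standard. It is familiar from inexact Newton methods, and it gives the usual a posteriori bound for a contractive linear solver, see for example \cite[(7)]{bmp}. Our contribution is to observe that it proves the whole theorem.

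The proof is in section \ref{picard} and depends on nothing else in this article. The remainder of section 2 treats the companion results of \cite{birken}, and section 3 shows by examples why the hypotheses are there.

\section{Limits of Inexact Fixed Point Methods}

Throughout, $\|\cdot\|$ denotes a vector norm and the induced matrix norm, and $\kappa(\A)=\|\A\|\,\|\A^{-1}\|$.

\subsection{Picard iteration}\label{picard}

Let $\Omega\subset\mathbb{R}^n$ be closed, let $\bb\in\mathbb{R}^n$, and let $\A(\x)$ be an invertible $n\times n$ matrix for each $\x\in\Omega$. We look for a fixed point of
\[
\f(\x)=\A(\x)^{-1}\bb .
\]
An inexact Picard iteration is any sequence $(\x^k)$ in $\Omega$ that satisfies
\begin{equation}\label{crit}
\|\A_k\x^{k+1}-\bb\|\le\tau_r\|\A_k\x^k-\bb\|,\qquad \A_k=\A(\x^k).
\end{equation}
Here $0\le\tau_r<1$. This range is implicit in \cite{birken}: for $\tau_r\ge1$, every constant sequence satisfies \eqref{crit} and nothing can be said about the limit.

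Put $\rr_k=\A_k\x^k-\bb$. The triangle inequality and \eqref{crit} give
\[
\|\rr_k\|\le\|\A_k\x^{k+1}-\bb\|+\|\A_k(\x^{k+1}-\x^k)\|
\le\tau_r\|\rr_k\|+\|\A_k\|\,\|\x^{k+1}-\x^k\|.
\]
We solve this for $\|\rr_k\|$ and use $\x^k-\f(\x^k)=\A_k^{-1}\rr_k$ to get
\begin{equation}\label{key}
\|\x^k-\f(\x^k)\|\le\frac{\kappa(\A_k)}{1-\tau_r}\,\|\x^{k+1}-\x^k\|.
\end{equation}
The main theorem can be read off from this inequality.

\begin{theorem}\label{main}
Let $\f$ be continuous and $\kappa(\A(\x))$ bounded on $\Omega$, and let $0\le\tau_r<1$ be arbitrary. If a sequence in $\Omega$ satisfies \eqref{crit} and converges to $\x_\epsilon$, then $\x_\epsilon=\f(\x_\epsilon)$. In particular, if $\f:\Omega\to\Omega$ has Lipschitz constant $L<1$, then $\x_\epsilon$ is its unique fixed point $\x^*$.
\end{theorem}

\noindent{\it Proof:} Let $k\to\infty$ in \eqref{key}. The right hand side tends to zero. Since $\Omega$ is closed and $\f$ is continuous, the left hand side tends to $\|\x_\epsilon-\f(\x_\epsilon)\|$. \hfill$\Box$

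\medskip
The last sentence of the theorem is \cite[Theorem 3]{birken}. As there, $\A(\x)$ need not be continuous or bounded. Note that contractivity serves only to make $\f$ continuous and its fixed point unique.

\subsection{Nested iteration}\label{nested}

The second result of \cite{birken} can also be obtained from a single step. Let $\Omega_1,\Omega_2\subset\mathbb{R}^n$ be closed, and let $\F:\Omega_1\to\Omega_2$ and $\S:\Omega_2\to\Omega_1$ have Lipschitz constants with $L_SL_F<1$. Denote the fixed point of $\S\circ\F$ by $\x^*$ and consider
\begin{equation}\label{nestediter}
\x^{k+1}=\S(\F(\x^k)+\epsilon_k)+\delta_k .
\end{equation}

\begin{theorem}\label{nestedthm}
If the iteration \eqref{nestediter} is well defined and converges to $\x_\epsilon$, then
\begin{equation}\label{nestedbound}
\|\x_\epsilon-\x^*\|\le\liminf_{k\to\infty}\frac{L_S\|\epsilon_k\|+\|\delta_k\|}{1-L_SL_F}.
\end{equation}
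Moreover, $\x_\epsilon=\x^*$ if and only if the combined perturbation
\[
\eta_k=\S(\F(\x^k)+\epsilon_k)-\S(\F(\x^k))+\delta_k
\]
tends to zero.
\end{theorem}

\noindent{\it Proof:} Subtracting $\x^*=\S(\F(\x^*))$ from \eqref{nestediter} gives
\[
\|\x^{k+1}-\x^*\|-L_SL_F\|\x^k-\x^*\|\le L_S\|\epsilon_k\|+\|\delta_k\|.
\]
The left hand side tends to $(1-L_SL_F)\|\x_\epsilon-\x^*\|$, which proves \eqref{nestedbound}. Furthermore, $\eta_k=\x^{k+1}-\S(\F(\x^k))$ tends to $\x_\epsilon-\S(\F(\x_\epsilon))$, which vanishes exactly when $\x_\epsilon=\x^*$. \hfill$\Box$

\medskip
For perturbations of constant size, \eqref{nestedbound} gives both estimates of \cite[Theorem 4]{birken}. It also gives the statement made there that $\epsilon_k\to0$ and $\delta_k\to0$ imply $\x_\epsilon=\x^*$. The converse is asserted there as well, but it fails because the perturbations can cancel. On $\mathbb{R}$, take $F(x)=x/2$, $S(y)=-y$ and $\epsilon_k=\delta_k=1$. Then $x^{k+1}=-x^k/2$, which converges to $x^*=0$. This is why the equivalence in theorem \ref{nestedthm} is stated for $\eta_k$.

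\subsection{Application: Dirichlet-Neumann coupling}\label{dn}

A discretized transmission problem on two subdomains has the form
\begin{equation}\label{coupled}
\A\u_1=\bb_1(\u_\Gamma),\qquad \B\u_2=\bb_2(\u_1),\qquad \u_\Gamma={\bf P}_\Gamma\u_2,
\end{equation}
see \cite[section 2.4]{birken}. Here $\A$ and $\B$ are fixed invertible matrices and ${\bf P}_\Gamma$ is the discrete trace operator. The maps $\bb_1$ and $\bb_2$ carry the Dirichlet and Neumann data, and we only need them to be continuous. With $\u_\Gamma^k={\bf P}_\Gamma\u_2^k$, the two inner solves are terminated when
\begin{align}
\|\A\u_1^{k+1}-\bb_1(\u_\Gamma^k)\|&\le\tau_r\|\A\u_1^k-\bb_1(\u_\Gamma^k)\|,\label{dir}\\
\|\B\u_2^{k+1}-\bb_2(\u_1^{k+1})\|&\le\tau_r\|\B\u_2^k-\bb_2(\u_1^{k+1})\|.\label{neu}
\end{align}
If $\u_1^k$ and $\u_2^k$ converge, we simply pass to the limit in \eqref{dir} and \eqref{neu}. The norm of each limiting residual is at most $\tau_r$ times itself and is thus zero. In fact, it suffices to assume convergence on the interface, which is the assumption under which \cite{birken} applies the nested theorem.

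\begin{theorem}\label{dnthm}
Let \eqref{dir} and \eqref{neu} hold with $0\le\tau_r<1$. If $\u_\Gamma^k$ converges, then $(\u_1^k,\u_2^k,\u_\Gamma^k)$ converges to a solution of \eqref{coupled}.
\end{theorem}

\noindent{\it Proof:} Let $\u_\Gamma$ be the limit and put $a_k=\|\A\u_1^k-\bb_1(\u_\Gamma)\|$. By \eqref{dir} and the triangle inequality,
\[
a_{k+1}\le\tau_ra_k+d_k,\qquad d_k=(1+\tau_r)\|\bb_1(\u_\Gamma^k)-\bb_1(\u_\Gamma)\|\to0 .
\]
By induction, $a_k\le\max\{a_0,\sup_jd_j/(1-\tau_r)\}$. Hence $a=\limsup_k a_k$ is finite and satisfies $a\le\tau_ra$. Thus $a=0$, that is, $\u_1^k\to\u_1:=\A^{-1}\bb_1(\u_\Gamma)$. Now $\bb_2(\u_1^{k+1})\to\bb_2(\u_1)$, and the same argument applied to \eqref{neu} gives $\u_2^k\to\u_2:=\B^{-1}\bb_2(\u_1)$. Finally, $\u_\Gamma=\lim_k{\bf P}_\Gamma\u_2^k={\bf P}_\Gamma\u_2$. \hfill$\Box$

\subsection{A note on error control and on the existence of the limit}\label{note}

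We return to the Picard iteration, where now $\f:\Omega\to\Omega$ has Lipschitz constant $L<1$ and $\kappa(\A(\x))\le K$. For $\x\in\Omega$, the triangle inequality gives
\begin{equation}\label{equiv}
(1-L)\|\x-\x^*\|\le\|\x-\f(\x)\|\le(1+L)\|\x-\x^*\|.
\end{equation}
Combining the left half with \eqref{key}, we obtain
\begin{equation}\label{apost}
\|\x^k-\x^*\|\le\frac{K}{(1-\tau_r)(1-L)}\,\|\x^{k+1}-\x^k\|.
\end{equation}
This holds at every step, whether or not the sequence converges. The usual outer test $\|\x^{k+1}-\x^k\|\le TOL$ therefore guarantees an error of at most a fixed multiple of $TOL$, for every inner tolerance $\tau_r<1$.

Whether that test is ever met is a separate question, for which there is a standard sufficient condition. From \eqref{crit} we have $\|\x^{k+1}-\f(\x^k)\|\le\tau_rK\|\x^k-\f(\x^k)\|$, so the right half of \eqref{equiv} gives
\[
\|\x^{k+1}-\x^*\|\le\bigl(L+\tau_rK(1+L)\bigr)\|\x^k-\x^*\|.
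\]
The iteration thus converges linearly if
\begin{equation}\label{small}
\tau_rK<\frac{1-L}{1+L}.
\end{equation}
The abstract of \cite{birken} can be read as claiming convergence with no such restriction, although Theorem 3 there assumes that the limit exists. The next section shows that this stronger reading is false.

\section{Examples}

All examples use the Euclidean norm and $0<\tau_r<1$, and can be checked by hand.

\subsection{Testcase: Scalar equations}

First take $\Omega=\mathbb{R}$, $A=1$ and $b=0$, so that $f=0$ and any $L\in(0,\tau_r)$ is a Lipschitz constant. The sequence $x^k=\tau_r^k$ satisfies \eqref{crit} and converges. Its perturbations $\epsilon_k=x^{k+1}-f(x^k)=\tau_r^{k+1}$ are not $O(L^k)$. The intermediate estimate \cite[(13)]{birken} can therefore fail even when all hypotheses of the theorem hold.

Next take $\Omega=[1,3]$, $b=1$ and $A(x)=1/f(x)$, where $f(x)=2-L(x-2)$ and $0<L<1$. Then $K=1$, and $x^k=2+(-1)^k$ satisfies
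\[
|x^{k+1}-f(x^k)|=1-L,\qquad |x^k-f(x^k)|=1+L.
\]
This cycle obeys \eqref{crit} as soon as $\tau_r\ge(1-L)/(1+L)$, so \eqref{small} is sharp for $K=1$. For the same tolerances, \eqref{dir} and \eqref{neu} admit the cycle $u_2^k=-u_1^k=(-1)^k$ when $A=B=P_\Gamma=1$, $b_1(v)=v$ and $b_2(v)=-Lv$.

\subsection{Testcase: Picard iteration with GMRES}

Convergence can also fail when the iterates come from an actual solver. Given $\tau_r$, choose $\theta\in(0,\pi/2)$ with $\sin\theta\le\tau_r$ and set $L=(1-\sin\theta)/\cos\theta\in(0,1)$. We identify $\mathbb{R}^3$ with $\mathbb{C}\times\mathbb{R}$ and define
\[
\Omega=\{(z,1):|z|\le1\},\qquad \bb=(0,1),
\]
\[
\A(z,1):(w,s)\mapsto\bigl(e^{i\theta}(w+iLzs),\,s\bigr).
\]
This real linear map is a shear followed by a rotation, and $\kappa(\A(\x))\le(1+L)^2<4$. The Picard map $\f(z,1)=(-iLz,1)$ is a contraction of $\Omega$ with constant $L$ and fixed point $(0,1)$.

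We run real GMRES \cite{ss} from the current iterate $\x=(z,1)$, $z\ne0$, and stop as soon as \eqref{crit} holds. The initial residual
\[
\bb-\A(\x)\x=\bigl(-e^{i\theta}(1+iL)z,\,0\bigr)
\]
lies in $\mathbb{C}\times\{0\}$, where $\A(\x)$ acts as multiplication by $e^{i\theta}$. The first GMRES step adds $\alpha$ times this residual to $\x$, where $\alpha\in\mathbb{R}$ minimizes the reduction factor $|1-\alpha e^{i\theta}|$. The minimum is $\sin\theta\le\tau_r$, attained at $\alpha=\cos\theta$. GMRES therefore stops after one step, having replaced $z$ by
\[
z-\cos\theta\,e^{i\theta}(1+iL)z=-ie^{i\theta}(\sin\theta+L\cos\theta)z=e^{i(\theta-\pi/2)}z .
\]
Starting from $z=1$, the outer iterates rotate around the unit circle by a fixed nonzero angle and do not converge. For $\tau_r=0.1$, this happens with $L=\sqrt{9/11}\approx0.905$.

\subsection{Testcase: Unbounded condition numbers}

Finally, let $\Omega=\mathbb{R}^2$ and $\bb=(1,0)$. Put $\A(\x)={\rm diag}\bigl(1,\,2/(\tau_r|x_2|)\bigr)$ for $x_2\ne0$ and $\A(\x)={\bf I}$ otherwise. Then $\f$ is constant and $\x^*=(1,0)$. For $\x^k=(0,(\tau_r/2)^k)$, the two sides of \eqref{crit} are $\sqrt2$ and $\sqrt{\tau_r^2+4}$, so the criterion holds. However, $\x^k\to(0,0)\ne\x^*$. The bound on the condition numbers can thus not be omitted from theorem \ref{main}.

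\section{Summary and Conclusions}

When the inner solver reduces the residual of the current iterate by a fixed factor below one, the fixed point residual is bounded by a multiple of the step length. This is inequality \eqref{key}, and Birken's theorem follows from it by taking a limit. The same inequality gives the error bound \eqref{apost} at every step. The nested estimates and the exactness of Dirichlet-Neumann limits likewise need no perturbation theorem.

Under the hypotheses of theorem \ref{main}, coarse inner solves cannot produce a wrong limit. They can, however, prevent convergence, even for a well conditioned contractive problem solved with GMRES. Excluding this takes an additional condition such as \eqref{small}.

\end{document}
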